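\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}

\title{Limits of Exact Recovery from Adversarial Workers\\ without a Block-List}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed randomized Kaczmarz sends one random equation of a consistent system $Ax=b$ to $n$ random workers per iteration. We let the reliable workers be a minority, provided they outnumber each adversarial category. Each category has fixed errors, and no two share a wrong answer. We ask how many iterations any method needs to find the solution exactly if it sees $b$ only through anonymous answers. Let $\tau$ be the median number of iterations until the sampled rows have full rank. For fixed worker parameters, the answer is $\Theta(\tau)$ for every matrix of full column rank, even when $n=1$. We also find the leading constant, as the dimension grows, for two classes of row-normalized matrices. For invertible matrices it is $1/(1-\beta)$, where $\beta$ is an explicit Bhattacharyya coefficient. For almost every matrix with at least a certain constant number of extra rows, it drops to the value it would have if the adversaries were silent. The upper bounds allow exact arithmetic and unlimited computation at the server.
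\end{abstract}

\section{Introduction}

A server that cannot trust its workers can give the same task to several of them and compare the answers. Li, Huang and Needell \cite{LHN} combine this idea with the randomized Kaczmarz (RK) method \cite{SV}. Their server takes the step reported by the largest group of workers, the \emph{mode}, and may put frequent dissenters on a \emph{block-list}. Their guarantee \cite[Theorem 3.3]{LHN} is convergence up to a horizon that grows with the adversarial errors. The sequel \cite{HLN} concludes that its method needs the block-list when the errors are large. Here we determine how much the best possible method loses by working without one.

Let $A\in\R^{m\times d}$ have rank $d$ and nonzero rows $A_i$, and let $b=Ax^*$. The $N$ workers form a reliable category $C_0$ and $k\ge1$ adversarial categories $C_1,\dots,C_k$, of sizes
\[
N_0>N_1\ge\dots\ge N_k\ge1 .
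\]
Write $p_\ell=N_\ell/N$. The adversary rate $p=1-p_0$ may exceed $1/2$. Category $C_\ell$ has a fixed error vector $e_\ell\in\R^m$, with $e_0=0$. The errors are \emph{admissible} if no two categories have the same nonzero error on any row.

Iteration $t$ draws a row $i_t$ from the distribution $\mu_i=\|A_i\|^2/\|A\|_F^2$, and a uniform set of $n$ workers. All draws are independent. A worker in $C_\ell$ returns $b[i_t]+e_\ell[i_t]-\langle A_{i_t},x_t\rangle$. The server knows the last term, so we say that the worker returns the \emph{value} $b[i_t]+e_\ell[i_t]$.

A \emph{method} is any randomized function of $A$, the row indices and the multisets of returned values. It may depend on the \emph{worker parameters} $n,N_0,\dots,N_k$. It does not see worker identities and has no other access to $b$. The algorithm of \cite{LHN} without its block-list is an example. Define
\begin{itemize}
\item $T^*(A)$, the least number of iterations after which some method outputs exactly $x^*$ with probability at least $3/4$, for every $x^*$ and all admissible errors;
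\item $\tau(A)$, the least $t$ such that $t$ rows drawn from $\mu$ span $\R^d$ with probability at least $1/2$.
\end{itemize}
Even a server that starts with a perfect block-list needs $\tau$ iterations, so $T^*/\tau$ measures the cost of having none.

Two constants govern this ratio. Let
\[
P(a,c)=\binom{N_0}{a}\binom{N_1}{c}\binom{N-N_0-N_1}{n-a-c}\Big/\binom Nn
\]
be the probability of choosing $a$ workers from $C_0$ and $c$ from $C_1$, and put
\begin{equation}\label{eq:beta}
\beta_0=\binom{N-N_0}{n}\Big/\binom Nn,\qquad
\beta=\sum_{a,c}\sqrt{P(a,c)P(c,a)} .
\end{equation}
Thus $\beta_0$ is the probability that no chosen worker is reliable. Since $N_0>N_1$, the law $P$ is not symmetric, and so $\beta<1$. For $n=1$ we have $1-\beta_0=p_0$ and $1-\beta=(\sqrt{p_0}-\sqrt{p_1})^2$. In asymptotic statements, $d\to\infty$ and the worker parameters are fixed.

\subsection{Contribution}
We prove three results.

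(i) \emph{Every matrix} (Theorem \ref{thm:all}). For an absolute constant $C$,
\begin{equation}\label{eq:const}
\max\Big\{\tau,\frac{\tau-1}{1-\beta_0}\Big\}\le T^*\le \frac{C\tau}{1-\beta}\ln\frac{2k}{1-\beta}.
\end{equation}
The ratio $T^*/\tau$ is therefore bounded independently of the dimension, the conditioning and the size of the errors. In particular, with $\kappa^2=\|A\|_F^2/\sigma_{\min}^2(A)$, the horizon can be removed completely in $O(\kappa^2\ln 2d)$ iterations with one worker each.

(ii) \emph{A lower bound with the optimal constant} (Theorem \ref{thm:lower}). Every invertible row-normalized matrix has $T^*=(1+o(1))\tau/(1-\beta)$. So does an explicit family with $d^{o(1)}$ extra rows in which any $d$ rows are independent. We also give a lower bound for methods that keep only the mode of each iteration.

(iii) \emph{Generic matrices} (Theorem \ref{thm:generic}). If $m-d>4k/(1-\beta)$, then almost every row-normalized matrix has $T^*=(1+o(1))\tau/(1-\beta_0)$. For these matrices, wrong answers asymptotically cost no more iterations than missing answers.

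By (ii) and (iii), the leading constant is determined neither by the linear dependences among the rows nor by any continuous function of the matrix. Our upper bounds count iterations only. They use exact arithmetic, and we know of no polynomial-time implementation.

\subsection{Related work}
\noindent\textbf{Kaczmarz method.}
RK converges linearly on consistent systems \cite{SV}, and up to a horizon on noisy ones \cite{Needell}. Quantile variants tolerate corrupted equations under assumptions on the matrix and the corruption rate \cite{HNRS,BCC}. When each label is corrupted with probability below $1/2$, exact regression is possible in polynomial time from polynomially many samples, under a mild condition on the rows \cite{DPT}. These results on corruption need a correct majority. The papers \cite{LHN,HLN} allow an adversarial majority, but their bounds without a block-list retain a horizon.

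\medskip
\noindent\textbf{Errors and erasures.}
Samorodnitsky \cite{Sam} bounds the weight distribution of a binary linear code through its behavior under erasures. H\k{a}z{\l}a, Samorodnitsky and Sberlo \cite{HSS} use such bounds to pass from erasures to errors, and \cite{AH} treats other finite fields with constants that depend on the field. Chen, Suh and Goldsmith \cite{CSG} give Hellinger-type thresholds for recovery from pairwise differences on a graph, with a dependence on the alphabet size. Our alphabet is $\R$, the wrong values are adversarial, and the matrix in (i) is arbitrary. To our knowledge, no earlier bound in this setting is within a constant factor of optimal for every matrix.

\medskip
\noindent\textbf{Techniques.}
Lemma \ref{lem:union} combines the Bhattacharyya bound with the sampling argument of Clarkson and Shor \cite{CS}. Step 2 of Lemma \ref{lem:kernel} is a Poisson analogue of \cite[Lemma 1.8]{Sam}. The one-bit estimate in Theorem \ref{thm:lower} is the usual exponential tilting argument, and the order $d\ln d$ for reading $d$ noisy bits is classical \cite{FRPU}. Lemma \ref{lem:count} joins a dimension count to Karger's contraction argument \cite{Karger}, which was adapted to linear codes in \cite{KPS}.

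\section{Algorithm}

The algorithm takes no vote within an iteration. It stores the group sizes and holds one weighted vote between whole solutions at the end. Let $g_t(x)$ be the number of workers in iteration $t$ that return the value $\langle A_{i_t},x\rangle$. Define
\[
\lambda(j)=\sqrt{\binom{N_1}{j}\Big/\binom{N_0}{j}}\quad(0\le j\le N_1),\qquad \lambda(j)=0\quad(j>N_1).
\]
This function is nonincreasing. For $v\in\R^d$ let $D(v)=\{t\le T:\langle A_{i_t},v\rangle\ne0\}$. We say that $x$ \emph{beats} $x'$ if
\[
\prod_{t\in D(x-x')}\lambda(g_t(x))<\prod_{t\in D(x-x')}\lambda(g_t(x')).
\]
Two vectors cannot beat each other, so the output below is unique.

\begin{algorithm}[h]
\caption{\textsc{Weighted vote between solutions}}\label{alg:vote}
\begin{algorithmic}[1]
\STATE \textbf{Input}: number of iterations $T$, agreement level $h\ge0$
\STATE Run $T$ iterations and record the rows and the returned values
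\STATE Call $x\in\R^d$ a candidate if $\{i_t:g_t(x)\ge1\}$ has at least $h$ elements
\STATE \textbf{Output}: the candidate that beats all other candidates, or $0$ if there is none
\end{algorithmic}
\end{algorithm}

For $v\ne0$ put
\[
L(v)=\prod_{t\in D(v)}\frac{\lambda(g_t(x^*))}{\lambda(g_t(x^*+v))}.
\]
Admissibility makes the denominators positive, and $x^*$ beats $x^*+v$ exactly when $L(v)<1$.

Condition on the rows and take $t\in D(v)$. The workers that would return $\langle A_{i_t},x^*+v\rangle$ lie in some fixed set of $N_1$ adversaries. Suppose $a$ chosen workers are reliable and $c$ lie in this set. Then $(a,c)$ has law $P$, and the $t$th factor is at most $\lambda(a)/\lambda(c)$. For $c\le N_1$ we have $P(a,c)\lambda(a)/\lambda(c)=\sqrt{P(a,c)P(c,a)}$, so this ratio has mean $\beta$. The terms with $a=0$ show that $\beta\ge\beta_0$. By independence and Markov's inequality,
\begin{equation}\label{eq:pair}
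\PP\big(L(v)\ge1\mid i_1,\dots,i_T\big)\le\beta^{|D(v)|}.
\end{equation}
It remains to control all $v$ at once.

\section{Theoretical Results}

For a subspace $V\subseteq\R^d$, let $\mu(V)$ be the total probability of the rows that do not vanish on $V$. Put
\[
\chi=\max_{V\ne\{0\}}\frac{\dim V}{\mu(V)} .
\]
Table \ref{tab:notation} collects the notation.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{||c|l||}
\hline
$N_\ell,\ n$ & Size of category $\ell$; number of workers per iteration\\\hline
$T^*$ & Optimal number of iterations for exact recovery\\\hline
$\tau$ & Median number of sampled rows needed to span $\R^d$\\\hline
$\chi$ & Largest ratio $\dim V/\mu(V)$\\\hline
$\beta_0$ & Probability that no chosen worker is reliable\\\hline
$\beta$ & Bhattacharyya coefficient for exchanging $C_0$ and $C_1$\\\hline
$H_j$ & Harmonic number $1+1/2+\dots+1/j$\\\hline
\end{tabular}
\caption{Notation}\label{tab:notation}
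\end{table}

We have
\begin{equation}\label{eq:chi}
\chi\le2\tau,\qquad \chi\le\kappa^2,\qquad \tau\le\lceil\chi\ln 2d\rceil .
\end{equation}
For the first bound, a spanning sample has at least $\dim V$ rows that do not vanish on $V$, so Markov's inequality gives $1/2\le\tau\mu(V)/\dim V$. For the second, the orthogonal projector $\Pi$ onto $V$ satisfies $\sigma_{\min}^2\dim V\le\|A\Pi\|_F^2\le\mu(V)\|A\|_F^2$. For the third, the common kernel of $j$ sampled rows has expected dimension at most $d(1-1/\chi)^j$.

\subsection{Recovery Guarantee for Every Matrix}

\begin{theorem}\label{thm:all}
Let $A$ have full column rank, let the errors be admissible, and let $\varepsilon,\eta\in(0,1]$. Algorithm \ref{alg:vote} with $h=0$ outputs $x^*$ with probability at least $1-\eta$ whenever
\begin{equation}\label{eq:T}
T\ge\frac{(1+\varepsilon)^3}{1-\beta}\Big(\tau+\chi\ln\frac{256k}{\varepsilon^2(1-\beta)\eta}\Big).
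\end{equation}
Conversely, $T^*\ge\max\{\tau,(\tau-1)/(1-\beta_0)\}$.
\end{theorem}

Taking $\varepsilon=1$ and $\eta=1/4$ and using \eqref{eq:chi} gives \eqref{eq:const}. If $\chi=o(\tau)$, the theorem gives
\begin{equation}\label{eq:interval}
\frac{1-o(1)}{1-\beta_0}\le\frac{T^*}{\tau}\le\frac{1+o(1)}{1-\beta}.
\end{equation}
The next two subsections show that both ends of this interval are attained.

For the proof, let rows drawn from $\mu$ arrive at the times of a Poisson process of rate one. Let $V_t$ be the common kernel of the rows that have arrived by time $t$, and let $r_t=\dim V_t$. The first lemma bounds the failure probability by an exponential moment of $r_t$. The second shows that this moment is close to one soon after time $\tau$. We use twice that a Poisson variable with integer mean is at least its mean with probability at least $1/2$.

\begin{lemma}\label{lem:union}
Let $0<u\le1/2$, $Q=k/u$ and $\rho=1-\beta\frac{1+u}{1-u}$, and assume $\rho>0$. Then
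\[
\PP\big(L(v)\ge1\text{ for some }v\ne0\big)\le2\big(\E Q^{r_{\rho T}}-1\big).
\]
\end{lemma}

\begin{proof}
Condition on $i_1,\dots,i_T$. For $Z\subseteq[T]$, let $V(Z)$ be the common kernel of the rows $A_{i_t}$ with $t\in Z$, and let $r(Z)=\dim V(Z)$. Call $Z$ a \emph{flat} if it contains every $t$ whose row vanishes on $V(Z)$. For $v\ne0$, the set $Z=[T]\setminus D(v)$ is a flat and $v\in V(Z)$, so $r(Z)\ge1$.

Fix such a flat, put $W=T-|Z|$, and consider the vectors $v$ with $D(v)=[T]\setminus Z$. Say that $t\notin Z$ is \emph{matched to} $\ell$ if $\langle A_{i_t},v\rangle=e_\ell[i_t]$. There is at most one such $\ell$, and it is not $0$. The random variable $L(v)$ depends on $v$ only through this pattern of matches.

View the matched rows as functionals on $V(Z)$ and choose a basis among them. It has at most $r(Z)$ elements. The basis and its matched categories determine $\langle A_{i_t},v\rangle$ for every functional in its span, and all other $t$ are unmatched. They therefore determine the pattern, and the number of patterns is at most
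\[
\sum_{j\le r(Z)}\binom Wj k^j\le Q^{r(Z)}(1+u)^W .
\]
By \eqref{eq:pair}, the conditional probability to be bounded is at most
\begin{equation}\label{eq:flats}
\sum_{Z:\,r(Z)\ge1}Q^{r(Z)}\big((1+u)\beta\big)^{T-|Z|}
=\E_S\sum_{Z\supseteq S:\,r(Z)\ge1}Q^{r(Z)}(1-u)^{T-|Z|}.
\end{equation}
Here the sums run over flats, and $S$ contains each $t\in[T]$ independently with probability $\rho$.

Fix $S$ and add each index to it independently with probability $u$. A flat $Z\supseteq S$ is generated by $S$ and $r(S)-r(Z)$ further indices. So the enlarged set generates exactly $Z$ with probability at least $u^{r(S)-r(Z)}(1-u)^{T-|Z|}$. These events are disjoint, which gives
\[
\sum_{Z\supseteq S}u^{-r(Z)}(1-u)^{T-|Z|}\le u^{-r(S)}.
\]
Since $r(Z)\le r(S)$, the inner sum in \eqref{eq:flats} is at most $Q^{r(S)}$. It is empty when $r(S)=0$. As $Q\ge2$, it is at most $2(Q^{r(S)}-1)$ in both cases.

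Now average over the rows. Let $\varphi(j)=\E Q^{\dim V}$, where $V$ is the common kernel of $j$ independent rows. The difference $\varphi(j)-\varphi(j+1)=(1-1/Q)\E[Q^{\dim V}\mu(V)]$ is nonincreasing in $j$, so $\varphi$ is convex. A binomial variable is dominated in the convex order by the Poisson variable with the same mean. Hence $\E Q^{r(S)}=\E\varphi(|S|)\le\E Q^{r_{\rho T}}$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $\varepsilon,\eta\in(0,1]$ and $Q\ge1$. If $t\ge(1+\varepsilon)^2\tau+\chi\ln\frac{16Q}{\varepsilon\eta}$, then $\E Q^{r_t}\le1+\eta$.
\end{lemma}

\begin{proof}
The process $V_t$ is a Markov chain with finitely many states, and its dimension drops by one at rate $\mu(V_t)$.

\emph{Step 1: the mean.} Let $f(t)=\E r_t>0$, so that $f'(t)=-\E\mu(V_t)$. The Poincar\'e inequality \cite[Theorem 18.7]{LP} states that a square-integrable function $F$ of a Poisson process with intensity $\nu$ satisfies $\operatorname{Var}F\le\E\int(D_xF)^2\,d\nu(x)$. Here $D_xF$ is the change in $F$ caused by adding the point $x$. It gives $\operatorname{Var}r_t\le-tf'(t)$.

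For $t\ge\tau$ we have $\PP(r_t=0)\ge1/4$, so $\operatorname{Var}r_t\ge f(t)^2/4$. Thus $(1/f)'\ge1/(4t)$. Integrating from $\tau$ to $t_1=(1+\varepsilon)\tau$ gives
\[
f(t_1)\le4/\ln(1+\varepsilon)\le8/\varepsilon .
\]

\emph{Step 2: a small exponential moment.} Put $\theta=\varepsilon/8$, $\gamma=(1-\ee^{-\theta})/\theta$ and $t_2=t_1/\gamma$. Since $\gamma\ge1-\theta/2\ge1/(1+\varepsilon)$, we have $t_2\le(1+\varepsilon)^2\tau$. For a fixed subspace $V$ define
\[
G(V,s)=\E\dim(V\cap V_s),\qquad \delta_i=G(V,s)-G(V\cap A_i^\perp,s)\in[0,1].
\]
The backward equation reads $\partial_sG=-\sum_i\mu_i\delta_i$. For $t\le t_2$, the process $Y_t=\exp\big(\theta G(V_t,\gamma(t_2-t))\big)$ therefore has drift
\[
Y_t\sum_i\mu_i\big(\theta\gamma\delta_i+\ee^{-\theta\delta_i}-1\big).
\]
By convexity, $\ee^{-\theta\delta}\le1-\theta\gamma\delta$ for $\delta\in[0,1]$. So $Y_t$ is a supermartingale, and
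\[
\E\ee^{\theta r_{t_2}}\le\ee^{\theta f(t_1)}\le\ee .
\]

\emph{Step 3: raising the base.} Let $z=z(s)=1+\frac{\eta\theta}{2}\ee^{s/\chi}$. At a state $V$ of dimension $r$, the process $z(s)^{r_{t_2+s}}$ has drift
\[
z^{r-1}(z-1)\big(r/\chi-\mu(V)\big)\le0 .
\]
Together with the convexity of $y\mapsto(1+y)^r$ and Step 2, this gives
\[
\E z(s)^{r_{t_2+s}}\le\E\Big(1+\frac{\eta\theta}2\Big)^{r_{t_2}}\le1+\frac\eta2\big(\E(1+\theta)^{r_{t_2}}-1\big)\le1+\eta .
\]
Finally, $s=t-t_2\ge\chi\ln\frac{16Q}{\varepsilon\eta}$ implies $z(s)\ge Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Take $u=\varepsilon(1-\beta)/8$ in Lemma \ref{lem:union}. Then $\rho\ge1-\beta-4u\ge(1-\beta)/(1+\varepsilon)$. So \eqref{eq:T} implies
\[
\rho T\ge(1+\varepsilon)^2\tau+\chi\ln\frac{32Q}{\varepsilon\eta}.
\]
By Lemma \ref{lem:kernel} with $\eta/2$ in place of $\eta$, the vector $x^*$ beats every other vector with probability at least $1-\eta$.

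For the converse, let $x^*,z_1,\dots,z_k$ be independent standard Gaussian vectors, and set $e_\ell=A(z_\ell-x^*)$. These errors are almost surely admissible. Reveal the $z_\ell$ and the category behind every answer. The data then depend on $x^*$ only through the iterations that contain a reliable worker. If the rows of those iterations do not span $\R^d$, the conditional law of $x^*$ has no atoms, and every method fails almost surely.

The number $M$ of such iterations is $\mathrm{Bin}(T,1-\beta_0)$ and is independent of the rows. Success probability $3/4$ requires $3/4\le\PP(M\ge\tau)+\frac12\PP(M<\tau)$, that is, $\PP(M\ge\tau)\ge1/2$. In particular $T\ge\tau$. Every median of a binomial variable is within one of its mean, so also $\tau\le(1-\beta_0)T+1$.
\end{proof}

\subsection{Lower Bound}

From now on $A$ is row-normalized, so $\mu$ is uniform. In the proofs we may rescale the rows, together with $b$ and the errors, while keeping the sampling uniform. This does not change the recovery problem.

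The number of draws needed to see $h$ distinct rows is a sum of independent geometric variables. Its mean is
\[
\bar t(h)=\sum_{j=m-h+1}^m\frac mj\ \ge\ \frac{mH_h}{m-h+1},
\]
and its variance is at most $\bar t(h)\,m/(m-h+1)\le\bar t(h)^2/H_h$. So it equals $(1+o(1))\bar t(h)$ with probability $1-o(1)$, uniformly over $d\le h\le m$. In particular,
\begin{equation}\label{eq:coupon}
\tau=(1+o(1))\,\bar t(d)\quad\text{if any $d$ rows of $A$ are independent.}
\end{equation}

Let $m=d+K$ with $K\ge0$, and let $\Phi$ be the $K\times m$ matrix with entries $\Phi_{ji}=i^{\,j-1}$. We say that $A$ is \emph{of Vandermonde type} if its column space is $\ker\Phi$ after a rescaling of rows. Any $K$ columns of $\Phi$ are independent, so any $d$ rows of $A$ are independent. For $K=0$, every invertible matrix is of this type.

A \emph{mode rule} accepts at most one group of equal answers per iteration, using only the group sizes and fresh randomness. Let $\hat q_\ell$ be the probability that it accepts $C_\ell$ when all categories return different values. For the rule analyzed in \cite[Theorem 3.1]{LHN}, these are the numbers $\hat q^{\,\ell}_{mode}$. A \emph{mode-only} method sees just the row indices and the accepted values.

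\begin{theorem}\label{thm:lower}
Fix the worker parameters and $\varepsilon\in(0,1)$, and let $m$ be sufficiently large. Let $A$ be row-normalized and of Vandermonde type, with $m=d+K$. If
\[
(1-\beta)T\le(1-\varepsilon)\,m\ln m,
\]
then for every method there are $x^*$ and admissible errors for which it succeeds with probability at most
\[
2(m+1)^{K^2}\exp(-m^{\varepsilon/2}).
\]
For a fixed mode rule with $\hat q_0\ne\hat q_1$, the same holds for mode-only methods with $(\sqrt{\hat q_0}-\sqrt{\hat q_1})^2$ in place of $1-\beta$. If $K\le d^{o(1)}$, then
\[
T^*=(1+o(1))\frac{\tau}{1-\beta}=(1+o(1))\frac{d\ln d}{1-\beta}.
\]
\end{theorem}

\begin{proof}
\emph{An auxiliary problem.} Let $y$ be uniform on $\{0,1\}^m$. On row $i$, let $C_0$ return $y_i$, let $C_1$ return $1-y_i$, and let $C_\ell$ return $\ell$ for $\ell\ge2$. We claim that $y$ cannot be guessed from $T$ iterations with probability above $2\exp(-m^{\varepsilon/2})$.

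Replace $T$ by a Poisson number of iterations with mean $T$. This lowers the optimal success probability by a factor of at most two. The rows now form independent testing problems, each with a Poisson number of observations of mean $s=T/m$. The optimal success probability is $(1-\delta)^m$, where $\delta$ is the Bayes error for one bit.

Let $P_0$ and $P_1$ be the laws of one observed multiset $o$ when $y_i=0$ and $y_i=1$. Exchanging the values $0$ and $1$ exchanges these laws. Given the counts of $0$ and $1$, the other counts have a law that depends only on the sum of those two counts. Hence $\sum_o\sqrt{P_0(o)P_1(o)}=\beta$.

Draw $o$ from the law $\sqrt{P_0P_1}/\beta$ and put $\xi=\frac12\ln(P_0(o)/P_1(o))$. This variable is symmetric and bounded by a constant $c$. Let $\xi_1,\xi_2,\dots$ be independent copies. Since $\min(a,a')=\sqrt{aa'}\exp(-\frac12|\ln(a/a')|)$ for $a,a'>0$,
\[
\delta=\frac12\sum_{j\ge0}\ee^{-s}\frac{(s\beta)^j}{j!}\,\E\ee^{-|\xi_1+\dots+\xi_j|}
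=\frac12\ee^{-(1-\beta)s}\,\E\ee^{-|\xi_1+\dots+\xi_J|},
\]
where $J$ is an independent Poisson variable with mean $\beta s$. (If $\beta=0$, only the term $j=0$ occurs.) The last sum has mean zero and variance at most $c^2s$. By Jensen's inequality and the assumption on $T$,
\[
\delta\ge\tfrac12\exp\big(-(1-\beta)s-c\sqrt s\big)\ge m^{-1+\varepsilon/2}
\]
for large $m$. This proves the claim.

For a mode-only method, $o$ is the accepted value or the symbol ``none''. The two laws differ only by exchanging the masses $\hat q_0$ and $\hat q_1$. So $\sum_o\sqrt{P_0P_1}=1-(\sqrt{\hat q_0}-\sqrt{\hat q_1})^2$, and the same computation applies.

\emph{Reduction.} Rescale the rows so that the column space of $A$ is $\ker\Phi$. The vector $\Phi y$ has integer entries in $[0,m^K]$, so it takes at most $(m+1)^{K^2}$ values. For each value fix one vector $y'\in\{0,1\}^m$ that attains it.

Given a method for $A$, guess $y$ as follows. Choose one of the vectors $y'$ uniformly, subtract $y'_i$ from every value returned on row $i$, and run the method to get $\hat x$. Output $A\hat x+y'$. If $\Phi y'=\Phi y$, the method receives exactly the data of the consistent system with $b=y-y'$. The errors are $e_1[i]=1-2y_i$ and $e_\ell[i]=\ell-y_i$ for $\ell\ge2$, and they are admissible. So a method with worst-case success probability $\pi$ guesses $y$ with probability at least $\pi(m+1)^{-K^2}$. The claim now bounds $\pi$.

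\emph{Asymptotics.} If $K\le d^{o(1)}$, this bound tends to zero for every fixed $\varepsilon$. By \eqref{eq:coupon}, $\tau=(1+o(1))m(H_m-H_K)=(1+o(1))d\ln d$. At least $\dim V$ rows fail to vanish on any subspace $V$, so $\chi\le m=o(\tau)$. The matching upper bound is then \eqref{eq:interval}.
\end{proof}

For square matrices the obstruction is not limited to exact recovery. No rescaling is needed in that case, and $\|\hat x-x^*\|<1/2$ already reveals $y$ by rounding. So the same lower bound holds for reaching accuracy below $1/2$ against errors bounded by $k$.

\subsection{Generic Matrices}

Call $A$ \emph{generic} if, after a rescaling of rows, its entries are algebraically independent over $\mathbb Q$. A row-normalized Gaussian matrix is almost surely generic. Any $d$ rows of a generic matrix are independent.

\begin{theorem}\label{thm:generic}
Fix the worker parameters. Let $A$ be row-normalized and generic, with $m-d>4k/(1-\beta)$. Then, uniformly in $m$ and $A$,
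\[
T^*=(1+o(1))\frac{\tau}{1-\beta_0}.
\]
\end{theorem}

The errors may be chosen with full knowledge of $A$. However, the adversaries control only $k$ real numbers per row, and this limits how many false solutions they can support.

\begin{lemma}\label{lem:count}
Let $A$ be generic, fix any errors, let $R\subseteq[m]$ have size $M$, and let $K\ge1$ be an integer. Call $v\neq0$ \emph{plausible} if $\langle A_i,v\rangle\in\{e_0[i],\dots,e_k[i]\}$ for at least $d+K$ rows $i\in R$. Its \emph{support} is $\{i\in R:\langle A_i,v\rangle\ne0\}$. Every plausible vector has support size greater than $K$, and at most
\[
\big(3(k+1)M^2\big)^{2kw/K}
\]
plausible vectors have support size $w$.
\end{lemma}

\begin{proof}
We may assume that $M\ge d+K$ and that the entries of $A$ are algebraically independent. A nonzero vector vanishes on at most $d-1$ rows, which gives the first statement. Say that $v$ \emph{agrees} with row $i\in R$ if $\langle A_i,v\rangle\in\{e_0[i],\dots,e_k[i]\}$. The rows that agree with a plausible vector span $\R^d$. Within a subspace of dimension $r$, the vector is thus determined by $r$ of these rows and their values. Consequently,
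\begin{equation}\label{eq:sub}
\text{an $r$-dimensional subspace contains at most $((k+1)M)^r$ plausible vectors.}
\end{equation}

\emph{Dimension count.} Suppose a family of plausible vectors spans $r$ dimensions, and the union $U$ of their supports has size $s$. We claim that
\begin{equation}\label{eq:trdeg}
Kr\le ks .
\end{equation}
Choose independent members $v_1,\dots,v_r$. Let $F$ be the field generated over $\mathbb Q$ by their coordinates and by the numbers $e_\ell[i]$ with $i\in U$. Its transcendence degree is at most $dr+ks$.

Suppose row $i\in R$ agrees with $c_i$ of the $v_j$. Each of the corresponding inner products is zero or an error on a row of $U$, so it lies in $F$. Thus $A_i$ satisfies $c_i$ independent linear equations over $F$. Adjoining its entries raises the transcendence degree by at most $d-c_i$. Since $\sum_ic_i\ge r(d+K)$,
\[
Md\le dr+ks+\sum_{i\in R}(d-c_i)\le Md+ks-Kr .
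\]
This proves \eqref{eq:trdeg}.

\emph{Contraction.} Put $a=kw/K$, and start with all plausible vectors of support size $w$. While the family spans $r>2a$ dimensions, choose a uniform row from the union of its supports. Discard the members that do not vanish on this row. Each step lowers $r$.

By \eqref{eq:trdeg}, a given member survives a step with probability $1-w/s\ge1-a/r\ge\ee^{-2a/r}$. By induction on $r$, it survives to the end with probability at least $\ee^{-2aH_d}\ge(3M)^{-2a}$. By \eqref{eq:sub}, at most $((k+1)M)^{2a}$ vectors survive. Comparing this with the expected number of survivors gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
The lower bound follows from Theorem \ref{thm:all} and $\tau\ge d$. For the upper bound, fix $\varepsilon>0$ and put $T=\lceil(1+\varepsilon)\tau/(1-\beta_0)\rceil$ and $\Delta=m-d$. Run Algorithm \ref{alg:vote} with $h=d+K$, where
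\[
K=\Delta\ \text{ if }\Delta\le\ln^3d,\qquad K=\lceil\ln^2d\rceil\ \text{ otherwise.}
\]

We first check that $\bar t(d+K)=(1+o(1))\bar t(d)$. In the first case, both are $(1+o(1))m\ln m$. In the second case, $K\le\Delta/2$ for large $d$, and
\[
\bar t(d+K)-\bar t(d)\le\frac{2Km}{\Delta},\qquad \bar t(d)\ge\frac{m\min(d,\Delta)}{2\Delta}.
\]
The ratio of these two bounds is $4K/\min(d,\Delta)=o(1)$.

With probability $1-o(1)$, at least $(1+\varepsilon/2)\tau$ iterations contain a reliable worker. Their rows are independent and uniform. By \eqref{eq:coupon} and the concentration stated before it, they include $d+K$ distinct rows with probability $1-o(1)$. In that event $x^*$ is a candidate.

If $R$ contains all sampled rows, every other candidate is $x^*+v$ with $v$ plausible. It remains to show that, with probability $1-o(1)$, every plausible $v$ has $L(v)<1$.

\emph{Case $\Delta\le\ln^3d$.} Take $R=[m]$. For large $d$ we have $T\ge m\ln m$. If $v$ has support size $w$, averaging \eqref{eq:pair} over the rows gives
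\[
\PP(L(v)\ge1)\le\big(1-(1-\beta)w/m\big)^T\le m^{-(1-\beta)w}.
\]
By Lemma \ref{lem:count}, the failure probability is at most
\[
\sum_{w\ge1}\Big((3k+3)^{2k/K}\,m^{4k/K-(1-\beta)}\Big)^w.
\]
This is $o(1)$, because $K$ is an integer greater than $4k/(1-\beta)$.

\emph{Case $\Delta>\ln^3d$.} Condition on the rows, and let $R$ be the set of sampled rows. Since $\bar t(d)\le dH_d$, we have $|R|\le T\le d^2$ for large $d$. A vector of support size $w$ has $|D(v)|\ge w$. By \eqref{eq:pair} and Lemma \ref{lem:count}, the failure probability is at most
\[
\sum_{w>K}\Big(\beta\,\big(3(k+1)d^4\big)^{2k/K}\Big)^w .
\]
The base tends to $\beta<1$ and $K\to\infty$, so this is also $o(1)$.
\end{proof}

\section{Examples}

\noindent\textbf{Nearby matrices with different constants.}
Fix an integer $K>4k/(1-\beta)$, and let $A$ be row-normalized and of Vandermonde type with $d+K$ rows. There are generic row-normalized matrices $A'$ arbitrarily close to $A$. In both matrices any $d$ rows are independent, so they behave identically under missing answers and have the same $\tau$. Yet Theorems \ref{thm:lower} and \ref{thm:generic} give
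\[
\frac{T^*(A)}{T^*(A')}\longrightarrow\frac{1-\beta_0}{1-\beta}.
\]
The two matrices lie at opposite ends of \eqref{eq:interval}.

\medskip
\noindent\textbf{Numerical values.}
The simulations in \cite{LHN} include $N=100$, $p=0.8$ and $k=10$. With equal adversarial categories, this means $N_0=20$ and $N_1=8$. Table \ref{tab:values} evaluates our formulas for these parameters. The mode rule accepts a group if it is the unique largest one. For $n=2$ and $n=3$, keeping only the mode more than doubles the number of iterations needed on large square matrices.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{||l|c|c|c|c||}
\hline
 & Constant & $n=1$ & $n=2$ & $n=3$\\\hline
Generic, as in Theorem \ref{thm:generic} & $1/(1-\beta_0)$ & 5.00 & 2.77 & 2.03\\\hline
Square & $1/(1-\beta)$ & 37.0 & 18.6 & 12.4\\\hline
Square, mode-only (lower bound) & $(\sqrt{\hat q_0}-\sqrt{\hat q_1})^{-2}$ & 37.0 & 68.6 & 27.6\\\hline
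\end{tabular}
\caption{Iterations needed for exact recovery, in units of $\tau$, as $d\to\infty$.}\label{tab:values}
\end{table}

For general $n$, put $z=\sqrt{p_0/p_1}$. The AM--GM inequality and Hoeffding's comparison of sampling with and without replacement \cite[Theorem 4]{Hoeffding} give
\[
\beta\le\sum_{a,c}P(a,c)z^{c-a}\le\big(1-(\sqrt{p_0}-\sqrt{p_1})^2\big)^n .
\]
At $n=30$, another value used in \cite{LHN}, this yields $1/(1-\beta)<1.8$.

\medskip
\noindent\textbf{The logarithm in \eqref{eq:const} is needed.}
Take $m=d=n=1$, $N_0=2$ and $N_1=\dots=N_k=1$. Then $\tau=\chi=1$, $N=k+2$ and $1-\beta=(\sqrt2-1)^2/N$. Let $b$ be uniform on $\{0,\dots,k\}$, and let the adversaries return the other $k$ values. Given $b$, one answer has relative entropy at most $(2\ln2)/N$ with respect to the uniform law. Fano's inequality gives
\[
T^*\cdot\frac{2\ln2}{N}\ge\frac34\ln(k+1)-\ln2 .
\]
As $k$ grows, this matches the upper bound in \eqref{eq:const} up to an absolute constant.

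\section{Conclusion}

When the reliable workers form the largest category and the errors are fixed and admissible, working without a block-list costs only a constant factor in iterations for every matrix of full column rank. The constant depends only on the worker parameters. When $\chi=o(\tau)$, the factor lies asymptotically between $1/(1-\beta_0)$ and $1/(1-\beta)$, and neither end can be improved. We have not determined the factor for every individual matrix, and we do not know whether a polynomial-time method can always succeed in $O(\tau)$ iterations.

\end{document}
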